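\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ov}{\operatorname{Overlap}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[]{Shared Edges in Optimal Transport\\ with Concave Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We match $n$ random red points on $[0,1]$ to $n$ random blue points subject to the cost $|x-y|^p$. For $p$ close to 1 the Dyck matching has nearly optimal cost, and we ask how many of its edges are actually optimal. If $n \to \infty$ and $p \to 1$ in any manner, the proportion is $(1+n^{p-1})/2 + o(1)$. For every fixed $0<p<1$ it is asymptotically less than one half. We also find the proportion of edges shared by the optimal matchings for any two exponents close to 1. It follows that only $o(n)$ edges are optimal for all $0<p<1$, and that a point changes its partner at least $(1/2-o(1))\log\log n$ times on average as $p$ varies.
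\end{abstract}

\subjclass[2020]{60D05, 82B44, 90B80}
\keywords{Optimal Transport, Random Assignment, Dyck Matching, Poisson Approximation}

\maketitle

\section{Introduction}

\subsection{The problem.} Let $x_1, \dots, x_n$ (red) and $y_1, \dots, y_n$ (blue) be independent and uniform on $[0,1]$. For $0<p<1$, let $\pi_p$ be the matching that minimizes
$$ \sum_{i=1}^n |x_i - y_{\pi(i)}|^p.$$
It is almost surely unique for each $p$. No simple description of $\pi_p$ is known, and one would like to replace it by an explicit matching. Ottolini and Steinerberger \cite{os} propose the greedy matching for $p$ close to 0 and the Dyck matching for $p$ close to 1. Their theorems and experiments compare costs. Their pictures suggest something stronger: in \cite[Fig. 4]{os}, with $n=100$, the matching $\pi_{0.99}$ looks almost the same as the Dyck matching.

This raises a question that costs cannot answer: \textit{does the toy model match the right points?} We regard a matching as a set of $n$ edges and study
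$$ \Ov(\pi, \pi') = \frac{|\pi \cap \pi'|}{n},$$
the proportion of points that have the same partner in $\pi$ and in $\pi'$.

\subsection{Levels and the two toy models.} Let $F(x)$ be the number of red points minus the number of blue points in $[0,x]$. A \textit{level} is the set of points at which $F$ jumps between two given consecutive integers. Along a level the colors alternate, and the number of points is even. The \textit{Dyck matching} of Caracciolo, D'Achille, Erba and Sportiello \cite{cdes} joins the first point of each level to the second, the third to the fourth, and so on. It is optimal for $p=1$, and we denote it by $\pi_1$. The \textit{greedy matching} repeatedly joins and removes a closest pair of opposite colors.

Both $\pi_p$ (McCann \cite{mccann}) and the greedy matching \cite[Proposition 1]{os} are non-crossing: any two edges span nested or disjoint intervals. The points below an edge are therefore matched among themselves, and every edge stays within one level.

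The two limits $p \to 1$ and $n \to \infty$ have been studied separately. For fixed marginals, Juillet \cite{juillet} proved that the optimal plan converges as $p \to 1$ to the excursion coupling, which here is $\pi_1$. Kanoria \cite{kanoria} extends this to more general costs. For Poisson processes on the whole line, Holroyd, Janson and W\"astlund \cite{hjw} showed that the minimal matching is unique and locally determined when $p<1$, and that uniqueness fails for the limiting notion of minimality at $p=1^-$. The asymptotics of the optimal cost for fixed $p$ are treated by Goldman and Trevisan \cite{gt}, and Buklei \cite{buklei} bounds the worst-case number of exponents at which $\pi_p$ changes. We are not aware of earlier results on the overlap, or on the regime in which $p$ and $n$ move together.

\section{Results}

\subsection{Main Result} The overlap with the Dyck matching obeys a simple law, which holds whatever the relative speed of $p$ and $n$.

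\begin{theorem}[Main Result]\label{thm:main}
Let $p = p_n \leq 1$ be any sequence tending to 1. Then
$$ \Ov(\pi_p, \pi_1) = \frac{1 + n^{p-1}}{2} + o(1) \qquad \mbox{in probability.}$$
\end{theorem}

The Dyck matching thus has almost all of its edges right when $1-p \ll 1/\log n$, and only half of them when $1/\log n \ll 1-p \ll 1$. The transition is too slow to be seen in a picture. For $p=0.99$ the expression $(1+n^{p-1})/2$ is about $0.98$ at $n=100$, and it reaches $3/4$ at $n = 2^{100}$.

The cost does not detect this transition. For $d \leq 1$ and $3/4 \leq p \leq 1$ we have $d \leq d^p \leq d + 4(1-p)d^{3/4}$. The cost of $\pi_1$ is of order $\sqrt{n}$ both for the exponent 1 and for the exponent $3/4$ (see \cite{cdes}). So its cost for the exponent $p$ is optimal up to a factor $1 + \mathcal{O}(1-p)$, in probability, even when half of its edges are wrong.

\subsection{Two exponents} One might hope that $\pi_p$ settles on some other matching once it has left $\pi_1$. It does not.

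\begin{theorem}\label{thm:two}
Let $q = q_n < 1$ tend to 1, let $q \leq p = p_n \leq 1$, and put $\rho = (1-p)/(1-q)$. Then
$$ \Ov(\pi_p, \pi_q) = \frac{1 + \rho + (1-\rho)\, n^{q-1}}{2} + o(1) \qquad \mbox{in probability.}$$
\end{theorem}

Theorem \ref{thm:main} is the case $\rho=0$. When $(1-q)\log n \to \infty$, the overlap is $(1+\rho)/2 + o(1)$ and depends only on the ratio of the two distances to 1. In this range, every doubling of $1-p$ replaces a quarter of the edges.

\subsection{Changing partners} The greedy and Dyck matchings are defined without reference to $p$. It is natural to ask how much of the optimal matching is independent of $p$ as well. Let $R_n$ be the number of times a point changes its partner as $p$ runs through $(0,1)$, averaged over the $2n$ points.

\begin{corollary}\label{cor}
The number of edges that belong to $\pi_p$ for every $0<p<1$ is $o(n)$ in probability. Moreover,
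$$ \EE R_n \geq \left(\frac12 - o(1)\right) \log\log n.$$
\end{corollary}

We do not prove a matching upper bound for $R_n$.

\subsection{Fixed exponents and the greedy matching} The next statement completes the comparison. Its first part uses the mechanism that makes the minimal matchings of \cite{hjw} locally determined.

\begin{proposition}\label{prop}
The following limits hold in probability.
\begin{enumerate}
\item For fixed $0<p<1$, the overlap of $\pi_p$ with the Dyck matching converges to a constant in $(0,1/2)$, and its overlap with the greedy matching converges to a constant in $(0,1)$.
\item There is a constant $1/3 \leq \omega < 1/2$ such that, for every sequence $p=p_n \leq 1$ tending to 1, the overlap of $\pi_p$ with the greedy matching converges to $\omega$.
\end{enumerate}
\end{proposition}

\subsection{Where the formula comes from} Write $\eps = 1-p$. When $\eps$ is small, a typical point is matched to one of its two neighbors in its level, and the only question is which one. Suppose the point lies in a short block of the level that is flanked by two long gaps $\beta$ and $\beta'$, as in Figure \ref{fig}. Crossing both gaps with a single edge saves about $\eps H(\beta, \beta')$, where
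$$ H(\beta,\beta') = \beta \log\frac{\beta+\beta'}{\beta} + \beta' \log \frac{\beta+\beta'}{\beta'}.$$
It also adds $2a$ to the total length, where $a$ is the length of the short edges in the lower matching. If $2a < \eps H$, the block is matched to itself whatever happens outside. We call such a configuration a gate.

\begin{figure}[h!]
\begin{tikzpicture}[scale=0.95]
\draw (0,0) -- (10,0);
\draw[thick] (0,0) to[bend left=35] (3.6,0);
\draw[thick] (4,0) to[bend left=80] (4.6,0);
\draw[thick] (5.1,0) to[bend left=80] (5.7,0);
\draw[thick] (6,0) to[bend left=35] (10,0);
\draw[thick] (0,0) to[bend right=18] (10,0);
\draw[thick] (3.6,0) to[bend right=80] (4,0);
\draw[thick] (4.6,0) to[bend right=80] (5.1,0);
\draw[thick] (5.7,0) to[bend right=80] (6,0);
\foreach \x in {0,4,5.1,6} \filldraw[red] (\x,0) circle (0.06cm);
\foreach \x in {3.6,4.6,5.7,10} \filldraw[blue] (\x,0) circle (0.06cm);
\node at (1.8,0.25) {$\beta$};
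\node at (8,0.25) {$\beta'$};
\end{tikzpicture}
\caption{Two ways to match a part of a level. Passing from the upper to the lower one changes every partner in the block.}
\label{fig}
\end{figure}

We show that the gates around a typical point form an approximate Poisson process, with exactly $\eps$ gates per unit of logarithmic length. There are $\log n$ such units, so there is no gate with probability about $n^{p-1}$, and then the point follows the Dyck matching. Otherwise the innermost gate decides, and it agrees with the Dyck matching half of the time. Most of the work goes into showing that nothing else can influence the point.

\section{Proof of Theorems 1 and 2}

The matchings are invariant under scaling. We may therefore assume that the spacings between consecutive points are independent standard exponential variables, and that the colors form an independent uniform arrangement of $n$ red and $n$ blue. We tag a uniformly chosen point $z_0$.

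We first work in the \textit{free model}, in which the sequence of points is doubly infinite and the colors are independent and fair. We return to $n$ points in \S\ref{sec:back}. The letters $c,C$ denote positive constants.

\subsection{A single level} Let $\dots < z_{-1} < z_0 < z_1 < \dots$ be the level of $z_0$. Its \textit{gaps} are $g_k = z_k - z_{k-1}$ and $g_{-k} = z_{-k+1} - z_{-k}$ for $k \geq 1$. In the free model they are i.i.d.\ and independent of the color of $z_0$, since each is the time a continuous-time simple random walk needs to first move one step in a given direction. Their Laplace transform and density are (see \cite[Ch. XIV]{feller})
$$ \EE e^{-\xi g} = 1 + \xi - \sqrt{\xi^2 + 2\xi}, \qquad f(t) = \frac{e^{-t} I_1(t)}{t} \sim \frac{t^{-3/2}}{\sqrt{2\pi}} \quad (t \to \infty).$$
In particular $f$ is bounded, $f(t) \leq Ct^{-3/2}$, and $\PP(g>t) \geq ct^{-1/2}$ for $t \geq 1$.

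We give the gaps alternating \textit{types} $\pm 1$, so that $g_1$ has type $+1$ and $g_{-1}$ has type $-1$. The type of an edge is the common type of its first and last gap.

A \textit{pair} is an $\alpha=(j,k)$ with $j,k \geq 1$ and $j+k = 2N+1$ odd, and $N$ is its \textit{size}. Its end gaps $\beta = g_{-j}$ and $\beta' = g_k$ have the same type $s$, the type of the pair. There are $N$ pairs of each type with size $N$. The \textit{block} of the pair is $J = \{z_{-j+1}, \dots, z_{k-1}\}$. It has $2N$ points and contains $N$ gaps of type $-s$, whose total length we call $a$. We set
$$ \tau_\alpha = \frac{2a}{H(\beta,\beta')}$$
and call $\alpha$ a \textit{gate} for the exponent $p = 1-\eps$ if $\tau_\alpha \leq \eps$.

The \textit{direction} $\sigma(\pi)$ of a matching is $\pm 1$ if $z_0$ is matched to $z_{\pm 1}$, and 0 otherwise. An edge $(z_{-j}, z_k)$ with $j,k \geq 0$ and $j+k \geq 3$ is called \textit{surrounding}. We will use the following observation.

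\begin{quote}
$(\ast)$ Suppose a set of consecutive points containing $z_0$ is matched to itself, without crossings and without a surrounding edge. Then $\sigma(\pi)$ is the type of the first gap in this set.
\end{quote}

Indeed, $z_0$ is then matched to a neighbor, and no edge of the set passes over this edge. So an even number of points of the set lie to its left.

\subsection{Two exchange arguments} In this subsection and the next, $\pi$ is an optimal matching, for the exponent $p = 1-\eps$, of a finite segment of the level. The first lemma is a variant of the local matching indicators of Delon, Salomon and Sobolevski \cite{dss}, and isolation by two long gaps is also used in \cite{hjw}. Put
$$\Delta(\beta,\beta') = \beta^p + \beta'^p - (\beta+\beta')^p,$$
which is increasing in both variables.

\begin{lemma}\label{lem:isolate}
Let $(j,k)$ be a pair of type $s$ such that the segment contains $z_{-j}$ and $z_k$. Suppose that $\diam J < \min(\beta,\beta')$ and
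$$ 2\min\Big\{ (\diam J)^p, \sum_{g \mbox{\scriptsize\ in } J \mbox{\scriptsize\ of type } -s} g^p \Big\} < \Delta(\beta,\beta').$$
Then $\pi$ matches $J$ to itself.
\end{lemma}

\begin{proof}
Suppose two points $x<y$ of $J$ have partners $y'<x'$ to the left of $J$, and choose them with no such point in between. The points between $x$ and $y$ are matched among themselves, so $x$ and $y$ have opposite colors. The edges $(x,y)$ and $(y',x')$ are shorter than $(x',x)$ and $(y',y)$, respectively, contradicting optimality. The same applies on the right.

Since $|J|$ is even, it remains to exclude that exactly one point $x \in J$ has a partner $x'$ on the left and exactly one point $y \in J$ has a partner $y'$ on the right. By non-crossing, $x<y$. The points of $J$ before $x$ are matched among themselves, and so are the points between $x$ and $y$. Hence $x$ and $y$ have opposite colors, and the first and last gap in $[x,y]$ have type $-s$. Let $L = x-x' \geq \beta$, $L' = y'-y \geq \beta'$ and $D = y-x$. Then
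$$ (y'-x')^p - L^p - L'^p \leq D^p - \Delta(L,L') \leq D^p - \Delta(\beta,\beta').$$

Switching to the edges $(x',y')$ and $(x,y)$ thus changes the cost by at most $2D^p - \Delta(\beta,\beta')$. Alternatively, we can use $(x',y')$ and match the points of $[x,y]$ along its gaps of type $-s$. Let $b$ be the total length of the gaps of type $s$ in $[x,y]$. Each of them is crossed by one of the old edges between $x$ and $y$, so these edges cost at least $D^{p-1}b$. The cost therefore changes by at most
$$ D^{p-1}(D-b) + \sum g^p - \Delta(\beta,\beta') \leq 2\sum g^p - \Delta(\beta,\beta'),$$
where the sums run over the gaps of type $-s$ in $[x,y]$. One of the two changes is negative, a contradiction.
\end{proof}

Now consider an edge of $\pi$ of type $s$ and length $L$ that spans at least three gaps. Its \textit{children} are the maximal edges below it, with lengths $u_1, \dots, u_r$ from left to right. The remaining gaps $d_0, \dots, d_r$ below it are \textit{exposed}, and they alternate with the children. Each child spans an odd number of gaps. So all exposed gaps have type $s$, and every gap of type $-s$ below the edge lies below a child. Put
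$$\varphi_L(x) = x\big((L/x)^\eps - 1\big), \qquad \mbox{so that} \qquad L^\eps x^p = x + \varphi_L(x).$$

\begin{lemma}\label{lem:split}
Let $1 \leq l \leq r$, and let $R$ be the distance from the right end of the $l$-th child to the right end of the edge. Then
$$ 2\sum_{i=1}^{l} u_i \leq \sum_{i=0}^{l-1} \varphi_L(d_i) + \varphi_L(R).$$
\end{lemma}

\begin{proof}
The edge and its first $l$ children can be replaced by the gaps $d_0, \dots, d_{l-1}$ and one edge of length $R$. By optimality,
$$L^p + \sum_{i \leq l} u_i^p \leq \sum_{i<l} d_i^p + R^p.$$
Multiply by $L^\eps$, and use $L = R + \sum_{i \leq l} u_i + \sum_{i<l} d_i$ and $\varphi_L(u_i) \geq 0$.
\end{proof}

\subsection{Surrounding edges come from gates} We write
$$ \ell = \log(1/\eps), \qquad \eta = \eps^{0.01}.$$
About $1/\eps$ dyadic scales matter, and each contains a gate with probability of order $\eps$. Other causes of a surrounding edge must therefore be shown to have probability $o(\eps)$ per scale.

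\begin{lemma}\label{lem:structure}
Fix $K>0$. With probability tending to 1 as $\eps \to 0$, the following hold in the free model for all finite segments and all $j,k \leq 2e^{K/\eps}$.
\begin{enumerate}
\item[(i)] If $(z_{-j},z_k)$ is a surrounding edge of $\pi$, then there is a pair $(j',k')$ with $j' \leq j$, $k' \leq k$ and $\tau_{(j',k')} \leq (1+1/\ell)\eps$.
\item[(ii)] If $(j,k)$ is a pair with $\tau_{(j,k)} \leq (1-1/\ell)\eps$ and the segment contains $z_{-j}$ and $z_k$, then $\pi$ matches the block of this pair to itself.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity, for $x \leq L$ and $\eps \leq 0.01$,
\begin{equation}\label{eq:phi}
\varphi_L(x) \leq 100\, \eps\, x^{0.99} L^{0.01}.
\end{equation}

\textit{Small scales.} Let $m_0$ be the first power of 2 above $\eta^{-2}$. With probability $1 - \mathcal{O}(\eps^{0.03})$, all gaps $g_i$ with $|i| \leq m_0$ lie in $[\eps^{0.1}, \eps^{-0.1}]$. Then every pair with $j,k \leq m_0$ has $\tau \geq \eps^{0.2}$. There is also no surrounding edge with $j,k \leq m_0$. Indeed, Lemma \ref{lem:split} with $l=r$ and \eqref{eq:phi} would give $2\eps^{0.1} \leq 200\, m_0 \eps L = \mathcal{O}(\eps^{0.86})$.

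\textit{A good event at each larger scale.} Let $m>m_0$ be a power of 2. The \textit{window} consists of the gaps $g_i$ with $|i| \leq m$. Put $B = \eps^{-0.8}m^2$ and $T = \eps^{-3}m^2$. Call a gap \textit{large} if it exceeds $B$, and \textit{huge} if it exceeds $m^2/(\eps \ell^6)$. We require the following.
\begin{enumerate}
\item[(a)] The window has total length at most $T$.
\item[(b)] It has at most two large gaps, and its other gaps satisfy $\sum g^{0.99} \leq 3B^{0.99}$.
\item[(c)] For $x \in \{\eta, 1/2\}$ and on each side of $z_0$, the first $\lfloor xm \rfloor$ gaps include one of each type that is longer than $(xm)^2/\ell^4$.
\item[(d)] If the window has two huge gaps, neither has $|i| \leq \eta m$.
\end{enumerate}

Condition (a) fails with probability at most $Cm/\sqrt{T} = C\eps^{1.5}$, by truncation at $T$ and Markov's inequality. Three large gaps occur with probability at most $(Cm/\sqrt{B})^3 \leq C\eps^{1.2}$. The variables $(g/B)^{0.99}1_{g \leq B}$ lie in $[0,1]$, and their sum over the window has mean $\mu \leq C\eps^{0.4}$. By Chernoff's bound, this sum exceeds 3 with probability at most $(e\mu/3)^3 \leq C\eps^{1.2}$. Condition (c) fails with probability at most $Ce^{-c\ell^2}$, and (d) with probability at most $C\eta\eps\ell^6$.

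The total is $\mathcal{O}(\eps^{1.005})$. So with probability tending to 1, (a)--(d) hold at all of the $\mathcal{O}(K/\eps)$ relevant scales. We assume this, take $\eps$ small, and fix the $m$ with $m/2 < \max(j,k) \leq m$.

We record three consequences. First, by (b) and \eqref{eq:phi}, any collection of gaps of the window that are not large and are at most $L \leq T$ satisfies
\begin{equation}\label{eq:small}
\sum g \leq 3B, \qquad \sum \varphi_L(g) \leq 300\,\eps B (T/B)^{0.01} \leq \eps^{0.1}m^2.
\end{equation}
Second, for $B < x \leq L \leq T$,
\begin{equation}\label{eq:large}
\eps x \log\frac{L}{x} \leq \varphi_L(x) \leq (1+3\eps\ell)\, \eps x \log\frac{L}{x} \leq 2\eps(L-x).
\end{equation}
Third, if $\beta' \leq \beta$ are two gaps of the window, then $H(\beta,\beta') \leq \beta'(1+\log(T/\beta'))$. The right side increases with $\beta'$, and therefore
\begin{equation}\label{eq:huge}
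\eps H(\beta,\beta') > 3m^2/\ell^5 \quad \mbox{implies that $\beta$ and $\beta'$ are huge.}
\end{equation}

\textit{Proof of} (i). Let the edge have type $s$ and length $L$, and let $U = u_1 + \dots + u_r$. By (c), $U \geq m^2/(4\ell^4)$. Lemma \ref{lem:split} with $l=r$, together with \eqref{eq:small}, gives
$$ 2U \leq \eps^{0.1}m^2 + \sum_{d_i \mbox{\scriptsize\ large}} \varphi_L(d_i).$$
If at most one exposed gap were large, the last sum would be at most $2\eps(U+3B)$ by \eqref{eq:large}. This is impossible, since $\eps B = \eps^{0.2}m^2$. So exactly two exposed gaps $\beta,\beta'$ are large, and $L - \beta - \beta' \leq U+3B$. Now
$$ \beta\log\frac{L}{\beta} + \beta'\log\frac{L}{\beta'} = H(\beta,\beta') + (\beta+\beta')\log\frac{L}{\beta+\beta'} \leq H(\beta,\beta') + U + 3B.$$
Using \eqref{eq:large} and absorbing the error terms into $U$, we obtain
\begin{equation}\label{eq:U}
2U \leq (1+1/\ell)\,\eps H(\beta,\beta').
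\end{equation}
By \eqref{eq:huge} both gaps are huge. By (d) both have $|i| > \eta m$.

Suppose that both lie to the right of $z_0$, and let $d_l$ be the first of them. By (c), a gap of type $-s$ longer than $\eta^2m^2/\ell^4$ lies below the edge and to the left of $d_l$. Hence $l \geq 1$, and $U' = u_1 + \dots + u_l$ is at least $\eps^{0.02}m^2/\ell^4$. In Lemma \ref{lem:split} we have $R>B$ and $L-R \leq U'+3B$, so that
$$ 2U' \leq \eps^{0.1}m^2 + 2\eps(U'+3B),$$
a contradiction. By symmetry, they do not both lie to the left of $z_0$. Thus they are the end gaps of a pair $(j',k')$ of type $s$. This pair has $a \leq U$, and (i) follows from \eqref{eq:U}.

\textit{Proof of} (ii). By (c), $a \geq m^2/(4\ell^4)$. By \eqref{eq:huge} the end gaps are huge, so no gap in $J$ is large and $\diam J \leq 3B < \min(\beta,\beta')$. Take $L = \beta+\beta'$. Summing over the gaps of type $-s$ in $J$, we get from \eqref{eq:small} and \eqref{eq:large} that
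$$ 2L^\eps \sum g^p \leq 2a + 2\eps^{0.1}m^2 < \eps H(\beta,\beta') \leq \varphi_L(\beta) + \varphi_L(\beta') = L^\eps \Delta(\beta,\beta').$$
Lemma \ref{lem:isolate} applies.
\end{proof}

\subsection{Gates are Poisson} We use the following result of Arratia, Goldstein and Gordon \cite[Theorem 2]{agg}. Suppose each indicator $I_\alpha$ in a finite family is independent of the collection of indicators outside a neighborhood of $\alpha$. Let $b_1$ be the sum of $\EE I_\alpha \EE I_{\alpha'}$ over all neighbors, and let $b_2$ be the sum of $\EE I_\alpha I_{\alpha'}$ over distinct neighbors. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means.

\begin{lemma}\label{lem:poisson}
In the free model, as $\eps \to 0$, the points $(2\eps \log N_\alpha, \tau_\alpha/\eps)$, marked with the types of the pairs, converge in distribution on bounded sets to a Poisson process of intensity 1 on $[0,\infty)^2$ with independent fair signs.

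Moreover, there are variables $\tau^*_\alpha$ that depend only on the gaps $g_i$ with $\eta N_\alpha < |i| \leq 2N_\alpha$ and have the following property. For fixed $y,K>0$, with probability tending to 1, the conditions $\tau_\alpha \leq y\eps$ and $\tau_\alpha^* \leq y\eps$ select the same pairs of size at most $e^{K/\eps}$.
\end{lemma}

\begin{proof}
We start with two computations. Let $h(w) = H(w,1-w)$. The function $H$ is homogeneous of degree 1. By dominated convergence and the substitution $(u,v) = (rw, r(1-w))$, two independent gaps satisfy
\begin{equation}\label{eq:H}
\lim_{x \to \infty} x\,\PP(H(\beta,\beta') \geq x) = \frac{1}{2\pi}\iint_{H(u,v) \geq 1} \frac{du\,dv}{(uv)^{3/2}} = \frac{1}{2\pi}\int_0^1 \frac{h(w)\,dw}{(w(1-w))^{3/2}} = 2.
\end{equation}
The last step uses symmetry and an integration by parts:
$$ \int_0^1 \frac{-\log w}{w^{1/2}(1-w)^{3/2}}\,dw = \int_0^1 \frac{2\,dw}{\sqrt{w(1-w)}} = 2\pi.$$
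The same domination gives $x\,\PP(H \geq x) \leq C$ for all $x$. It also shows that the limit in \eqref{eq:H} is unchanged if we additionally require $\min(\beta,\beta') > \theta x$, where $\theta \to 0$.

Next, let $a$ be a sum of $N \geq 2$ independent gaps. Substituting $\xi = \cosh u - 1$,
\begin{equation}\label{eq:a}
\EE \frac{1}{a} = \int_0^\infty \EE e^{-\xi a}\,d\xi = \int_0^\infty e^{-Nu}\sinh u\,du = \frac{1}{N^2-1}.
\end{equation}
The Laplace transform of $a/N^2$ tends to $e^{-\sqrt{2\xi}}$, so $N^2/a$ converges in distribution to the square of a standard Gaussian. By \eqref{eq:a} the means converge as well. Hence the variables $N^2/a$ are uniformly integrable.

For any pair, $a$ is independent of the end gaps. Conditioning on $a$, we see that $\PP(\tau_\alpha \leq y\eps) \leq Cy\eps/N^2$ for $N \geq 2$. For $N=1$ this probability tends to 0. So with probability tending to 1, no pair of size less than $\eta^{-2}$ has $\tau_\alpha \leq y\eps$. For the other pairs, \eqref{eq:H} and uniform integrability give
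\begin{equation}\label{eq:mean}
\PP(\tau_\alpha \leq y\eps) = (1+o(1))\,\frac{y\eps}{N^2} \qquad \mbox{uniformly in } N \geq \eta^{-2}.
\end{equation}
There are $N$ pairs of each type with size $N$. Among the pairs of one type with $2\eps\log N \in [x_1,x_2]$, $N \geq \eta^{-2}$, the expected number with $\tau_\alpha \leq y\eps$ therefore tends to $y(x_2-x_1)/2$. This is the claimed intensity.

To localize the dependence, call a pair \textit{regular} if
$$ N \geq \eta^{-2}, \qquad \min(j,k) > \eta N, \qquad \min(\beta,\beta') > \frac{N^2}{\eps\ell}.$$
Let $a^*$ be the part of $a$ that comes from gaps with $|i| > \eta N$. Put $\tau^*_\alpha = 2a^*/H(\beta,\beta')$ for regular pairs, and $\tau^*_\alpha = \infty$ otherwise.

The first two requirements discard pairs that contribute $o(1)$ to the expected counts. For the remaining pairs, the event
$$\{\alpha \mbox{ is regular and } \tau_\alpha \leq y\eps\}$$
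is contained both in $\{\tau_\alpha \leq y\eps\}$ and in $\{\tau^*_\alpha \leq y\eps\}$. All three events have the asymptotic probability \eqref{eq:mean}. Indeed, $a^*$ is a sum of $(1-o(1))N$ gaps, and the third requirement corresponds to $\theta = yN^2/(2\ell a)$, or the same expression with $a^*$, which tends to 0 in probability. So the expected number of pairs of size at most $e^{K/\eps}$ on which the two conditions disagree tends to 0.

Finally, we apply \cite{agg} to the indicators that $\tau^*_\alpha/\eps$ lies in one of finitely many disjoint bounded intervals. Two pairs of sizes $N' \leq N$ are neighbors if $N' > \eta N/2$, since otherwise they depend on disjoint sets of gaps. If two neighbors are regular, then all their end gaps exceed $(\eta N/2)^2/(\eps\ell)$. A given gap does so with probability $v_N \leq C\sqrt{\eps\ell}/(\eta N)$. A pair of size $N$ has $\mathcal{O}(N^2)$ neighbors of size at most $N$. Of these, $\mathcal{O}(N)$ share an end gap with it, and distinct pairs share at most one. Hence
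$$ b_1 + b_2 \leq C\sum_{N \leq e^{K/\eps}} N\left(N v_N^3 + N^2 v_N^4\right) \leq C\,\frac{(\eps\ell)^{3/2}}{\eta^4}\cdot\frac{K}{\eps} \to 0.$$
The counts in disjoint rectangles thus converge to independent Poisson variables.
\end{proof}

\subsection{Back to $n$ points}\label{sec:back} Let $\sigma_0 = \sigma(\pi_1)$. Up to a convention for signs, this is the color of $z_0$ multiplied by the sign of the height of its level. Put $N_1 = \lfloor \sqrt{n}/\log n\rfloor$. We need two standard comparisons with the free model.

\smallskip
\textit{Local comparison.} Tag two independent uniform points and consider the $r = \lfloor n/\log n \rfloor$ places on either side of each. Since $r = o(n)$, the local central limit theorem shows that these two stretches are within total variation distance $o(1)$ of two independent free stretches, independent also of the values of $F$ at their left ends. These values are of order $\sqrt{n}$, while $F$ varies by $o(\sqrt n)$ within a stretch. So they determine the signs of the two levels with high probability. The gaps with $|i| \leq 2N_1$ occupy $\mathcal{O}(N_1^2) = o(r)$ places in probability, and they are independent of the color of the tagged point.

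Thus, up to an error $o(1)$ in total variation, these gaps have their free law, $\sigma_0$ is a fair sign independent of them, and the data of the two tagged points are independent.

\smallskip
\textit{Global comparison.} Fix $\kappa>0$. Discard the first and last $\lfloor \kappa n \rfloor$ points, and continue the rest in both directions as in the free model. By the local central limit theorem, the resulting sequence has density at most $C/\sqrt{\kappa}$ with respect to the free model. By Donsker's theorem for bridges, the level of $z_0$ avoids the discarded points with a probability that tends to 1 when $n \to \infty$ and then $\kappa \to 0$. In that case it is a finite segment of the level of $z_0$ in the new sequence.

We may therefore assume that the level is a segment of an infinite level that has any prescribed property of free probability $1-o(1)$. In particular, the level has fewer than $\sqrt{n}\log n$ points with high probability.

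\smallskip
For $p<1$, consider the gates for the exponent $p$ of size at most $N_1$. Define $\sigma_p^* = -s$, where $s$ is the type of a smallest such gate, and $\sigma_p^* = \sigma_0$ if there is none. Put $\sigma_1^* = \sigma_0$.

\begin{lemma}\label{lem:direction}
If $p=p_n \to 1$, then $\PP(\sigma(\pi_p) = \sigma^*_p) \to 1$. Moreover, $\sigma_p^*$ is asymptotically a fair sign. If $M = M_n \leq 2N_1$ satisfies $(1-p)\log M \to 0$, then $\sigma^*_p$ is asymptotically independent of the gaps with $|i| \leq M$.
\end{lemma}

\begin{proof}
The case $p=1$ is clear. Otherwise let $\eps = 1-p$, and pass to a subsequence along which $\eps\log n \to \lambda \in [0,\infty]$. Then also $2\eps\log N_1 \to \lambda$. Fix $K$. By the global comparison we may assume the conclusions of Lemma \ref{lem:structure}. By Lemma \ref{lem:poisson} we may also assume that no pair of size at most $e^{K/\eps}$ has $|\tau_\alpha/\eps - 1| \leq 1/\ell$.

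Suppose there is a gate of size at most $\min(N_1, e^{K/\eps})$, and take a smallest one. With high probability its end gaps belong to the level, by the local comparison. By Lemma \ref{lem:structure}(ii), its block is matched to itself. By Lemma \ref{lem:structure}(i), a surrounding edge inside the block would produce a smaller gate. So there is no such edge, and $(\ast)$ gives $\sigma(\pi_p) = -s = \sigma_p^*$.

If $\lambda = \infty$, then $e^{K/\eps} \leq N_1$ for large $n$, and such a gate exists with probability $1 - e^{-2K} - o(1)$. We let $K \to \infty$.

If $\lambda<\infty$, take $K = \lambda+1$, so that $\sqrt{n}\log n \leq e^{K/\eps}$ for large $n$. By Lemma \ref{lem:poisson}, with high probability there is no gate with size between $N_1$ and $\sqrt{n}\log n$. So if there is no gate of size at most $N_1$, then the level has no gate at all, and hence no surrounding edge. Applying $(\ast)$ to the whole level gives $\sigma(\pi_p) = \sigma_0 = \sigma^*_p$.

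Fairness follows from Lemma \ref{lem:poisson} and the local comparison. For the last claim, note that $\eps\log(M/\eta) \to 0$. With high probability there is thus no gate of size at most $M/\eta$. Up to an error probability $e^{-2K}+o(1)$, the sign $\sigma^*_p$ is then determined by $\sigma_0$ and the variables $\tau^*_\alpha$ with $N_\alpha > M/\eta$. These do not involve the gaps with $|i| \leq M$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:two}]
It suffices to prove Theorem \ref{thm:two}. Let $\eps = 1-q$. Passing to a subsequence, we may assume that $\eps\log n \to \lambda \in [0,\infty]$ and $\rho \to \rho_0 \in [0,1]$. By Lemma \ref{lem:direction}, up to an event of probability $o(1)$, the tagged point has the same partner in $\pi_p$ and $\pi_q$ exactly when $\sigma_p^* = \sigma_q^*$.

Suppose first that $\lambda<\infty$ or $\rho_0>0$. By Lemma \ref{lem:poisson}, the two signs have the following joint limit. Take a Poisson process of intensity 1 on $[0,\lambda) \times [0,1]$ with independent fair signs. Then $\sigma^*_q$ is the sign of the leftmost point, and $\sigma_p^*$ is the sign of the leftmost point of height at most $\rho_0$. Each is equal to $\sigma_0$ if the point in question does not exist. (When $\lambda = \infty$ and $\rho_0>0$, both points exist almost surely, so convergence on bounded sets suffices.)

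With probability $e^{-\lambda}$ there is no point, and the signs agree. Otherwise the leftmost point has height at most $\rho_0$ with probability $\rho_0$, and again they agree. In the remaining case $\sigma_q^*$ is a fair sign independent of $\sigma_p^*$. Hence
$$ \PP(\sigma^*_p = \sigma^*_q) \to e^{-\lambda} + (1-e^{-\lambda})\,\frac{1+\rho_0}{2} = \frac{1+\rho_0 + (1-\rho_0)e^{-\lambda}}{2}.$$

If $\lambda = \infty$ and $\rho_0 = 0$, then $\sigma_q^*$ is determined by the gaps with $|i| \leq M = 2e^{K/\eps}$, except with probability $e^{-2K}+o(1)$. Since $(1-p)\log M \to 0$, Lemma \ref{lem:direction} shows that $\sigma_p^*$ is asymptotically fair and independent of these gaps. Letting $K \to \infty$ gives the limit $1/2$, in agreement with the formula.

This is the limit of $\EE \Ov(\pi_p,\pi_q)$. By the local comparison, the events $\{\sigma_p^* = \sigma_q^*\}$ for two independently tagged points are asymptotically independent. So the variance of the overlap tends to 0.
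\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Fix $r \in \mathbb{N}$ and $0<\delta<1$. Let $1-p_i = \delta^i/\sqrt{\log n}$ for $1 \leq i \leq r$. The directions $\sigma_i = \sigma(\pi_{p_i})$ are nonzero with high probability, and Theorem \ref{thm:two} gives $\EE\sigma_i\sigma_j \leq \delta + o(1)$ for $i \neq j$. The probability that the tagged point has the same partner for all exponents is therefore at most
$$ \EE\Big(\frac{\sigma_1 + \dots + \sigma_r}{r}\Big)^2 + o(1) \leq \frac1r + \delta + o(1).$$
Since $r$ and $\delta$ are arbitrary, the first claim follows.

Theorem \ref{thm:two} holds along all sequences, so its error is uniform. Given $\delta$, there is $\eps_0>0$ such that, for large $n$, the expected overlap is within $\delta^2$ of the formula whenever $1-q \leq \eps_0$. Use the exponents $1 - \eps_0(1-\delta)^i$, for as long as $\eps_0(1-\delta)^i \geq 1/(\delta\log n)$. There are $(1+o(1))\log\log n/|\log(1-\delta)|$ of them. Between two consecutive ones, the tagged point changes its partner with probability at least
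$$ \frac{\delta}{2}\left(1 - e^{-1/\delta}\right) - \delta^2.$$
We sum these probabilities and let $\delta \to 0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
Fix $0<p<1$, and choose $A>1$ with $(2-2^p)A^p>2$. Call a pair \textit{isolating} if $\min(\beta,\beta') > A\diam J$. By Lemma \ref{lem:isolate}, $\pi_p$ matches the block of an isolating pair to itself. So does the greedy matching, since the points of the block are closer to each other than to the rest of the level.

Consider the free model and the gaps with $|i| \leq m$. With probability bounded below uniformly in large $m$, two of them exceed $Am^2$ and form a pair with $j,k>m/2$, while the others have total length at most $m^2$. By Fatou's lemma and the Hewitt--Savage law, there are almost surely isolating pairs with arbitrarily large $j$ and $k$. The optimal partner and the greedy partner of $z_0$ are thus determined by finitely many gaps. By the local comparison for two tagged points, both overlaps in (1) converge in probability to constants. Since $\sigma_0$ is an independent fair sign, the constant for the Dyck matching is $\PP(\sigma(\pi_p) \neq 0)/2$, computed in the free model.

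With positive probability, $z_0$ lies in an isolated block of four points with gaps close to $(1,b,1)$, and this holds for each of the four possible positions of $z_0$. For small $b$, both the optimal and the greedy matching of the block are nested. So $\sigma(\pi_p)$ is zero with positive probability and nonzero with positive probability, and the overlap with the greedy matching is positive. For $b=0.9$, the greedy matching is still nested but the optimal one is not, because $0.9^p + 2.9^p > 2$. This proves (1).

For (2), let $\sigma_g$ be the direction of the greedy matching. It is determined by finitely many gaps. By Lemma \ref{lem:direction}, $\sigma(\pi_p)$ is asymptotically a fair sign independent of $\sigma_g$. Using two tagged points as before, the overlap converges to
$$\omega = \frac12\,\PP(\sigma_g \neq 0) = \PP(\sigma_g = 1).$$
The nested blocks above show that $\omega<1/2$. Finally, $\sigma_g = 1$ whenever $g_1$ is the shortest of $g_{-1}, g_1, g_2$, so $\omega \geq 1/3$.
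\end{proof}

\begin{thebibliography}{99}

\bibitem{agg} R. Arratia, L. Goldstein and L. Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method, Ann. Probab. 17 (1989), 9--25.

\bibitem{buklei} G. Buklei, Transitions in optimal matchings with concave costs on the line, arXiv:2611.37875.

\bibitem{cdes} S. Caracciolo, M. D'Achille, V. Erba and A. Sportiello, The Dyck bound in the concave 1-dimensional random assignment model, J. Phys. A 53 (2020), 064001.

\bibitem{dss} J. Delon, J. Salomon and A. Sobolevski, Local matching indicators for transport problems with concave costs, SIAM J. Discrete Math. 26 (2012), 801--827.

\bibitem{feller} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, second edition, Wiley, 1971.

\bibitem{gt} M. Goldman and D. Trevisan, On the concave one-dimensional random assignment problem and Young integration theory, arXiv preprint, 2023.

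\bibitem{hjw} A. E. Holroyd, S. Janson and J. W\"astlund, Minimal matchings of point processes, Probab. Theory Related Fields 184 (2022), 571--611.

\bibitem{juillet} N. Juillet, On a solution to the Monge transport problem on the real line arising from the strictly concave case, SIAM J. Math. Anal. 52 (2020), 4783--4805.

\bibitem{kanoria} Y. Kanoria, The generalized excursion coupling as the limit of concave optimal transport, arXiv:2609.13587.

\bibitem{mccann} R. J. McCann, Exact solutions to the transportation problem on the line, Proc. R. Soc. Lond. A 455 (1999), 1341--1380.

\bibitem{os} A. Ottolini and S. Steinerberger, Greedy matching in optimal transport with concave cost, arXiv:2307.03140.

\end{thebibliography}

\end{document}
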